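\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\midp}{mid}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{A Short Correctness Proof for the Transfer Functions of
Perturbed Affine Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Perturbed Affine Sets}
\institute{}
\maketitle

\begin{abstract}
Goubault and Putot abstract the input/output relations of programs over the
reals by perturbed affine sets. We give a short proof of their correctness
theorem: the transfer functions for polynomial assignments are sound and
increasing, the affine ones are exact, and the order implies inclusion of
zonotopes. The order is rewritten as a bound on the distance to a centre, and
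multiplication is factored through a map that does not increase distances.
Monotonicity of the product then takes two lines of inequalities.
\end{abstract}

\section{Introduction}

A perturbed affine set describes the variables of a program by affine forms in
two kinds of noise symbols. Central symbols have a fixed meaning, and record in
particular the dependence on the inputs. Perturbation symbols record the
uncertainty on that dependence. Goubault and Putot \cite{GP09} ordered these
objects and equipped them with transfer functions for interval, affine and
multiplicative assignments. Their main result is that these functions are
correct: they enclose the real number semantics, and if $X\le Y$, then any
sequence of them yields a zonotope from $X$ that lies inside the one it yields
from $Y$. In \cite{GP09} this result consists of Lemmas 4, 5, 7 and 8 and the
correctness criterion of Section 4.4. We reprove all of it, for the same order
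and the same operations, as Theorem~\ref{main}.

The hard part of the original proof is the monotonicity of multiplication. The
order is given there as a bound by a \emph{difference} of two perturbations, so
both products are expanded and that difference is estimated from below. We move
the perturbation of $X$ inside the norm. The order then says that $X$, taken as
a whole, lies within a given distance of the central part of $Y$. It is enough
to bound one distance from above, and the usual error bound for a product does
this. The same rewriting gives the inclusion of zonotopes without passing to a
higher dimension, and it settles affine assignments without any estimate. The
only outside fact used for Theorem~\ref{main} is that a point outside a compact
convex subset of $\R^p$ is strictly separated from it by a hyperplane.

\paragraph{Related work}
Affine arithmetic is due to Comba and Stolfi \cite{CS93}. The closest short
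argument that we know is Lemma 12 of \cite{GP08}. It concerns an earlier order,
defined variable by variable with one perturbation radius for each. It changes
one factor at a time, states an $\ell_1$ estimate on the central parts without
proof, and then computes and bounds the difference of the two radii. Our
inequality (\ref{lip}) extends that estimate to whole forms, perturbation
included, which is why the comparison of radii disappears. The error bound for
a product is the classical one of midpoint-radius arithmetic \cite{GH72}; see
\cite[Section 5.4]{Ariadne} for its use with affine models.

The geometric reading of the order in Lemma~\ref{order}(iii) is not claimed as
new. We recall it, as an inclusion of Minkowski sums or of zonotopes augmented
with the inputs, from later work on this domain \cite{Gho11,GLP12,GPV12,GP15}.
That attribution is from memory, and our detailed comparison of proofs is with
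\cite{GP08,GP09} only.

\paragraph{Contents}
Section~\ref{forms} fixes notation. The proof of the theorem occupies
Sections~\ref{ordered} and~\ref{transfer}. Sections~\ref{join} and~\ref{kleene}
are complements on joins and iteration, on which the theorem does not depend.
The two statements of \cite{GP09} on iteration need amending. In particular, the
geometric stopping test does not guarantee a post-fixed point; we give a
counterexample and a valid test with the same cost bound.

\section{Affine forms and zonotopes: notations and properties}
\label{forms}

An \emph{affine form} $f$ is a real linear combination of $1$, of central
symbols $\eps_1,\dots,\eps_n$ and of perturbation symbols
$\eta_1,\dots,\eta_m$. Its coefficients, in this order, are
$f_0,\dots,f_{n+m}$, and its norm is $\nm f=\sum_k|f_k|$. A \emph{valuation}
$s=(e,h)\in[-1,1]^n\times[-1,1]^m$ assigns values to the symbols. The signs of
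the symbols can be chosen so that no two terms of $f(s)$ have opposite signs,
hence
\begin{equation}\label{max}
\nm f=\max_s|f(s)|.
\end{equation}

For a tuple of forms $A=(A_1,\dots,A_p)$ and $u\in\R^p$, put
$u\cdot A=\sum_k u_kA_k$. The \emph{concretisation} $\gamma(A)\subseteq\R^p$ is
the zonotope of all values $A(s)$. If a tuple $P$ has no constant terms, then
\begin{equation}\label{sep}
v\in\gamma(P)\iff |u\cdot v|\le\nm{u\cdot P}\ \text{ for all }u\in\R^p.
\end{equation}
The forward implication follows from (\ref{max}). If $v\notin\gamma(P)$,
separation gives a $u$ with
$u\cdot v>\max_s u\cdot P(s)=\nm{u\cdot P}$.

In the matrix notation of \cite{GP09}, the $A_k$ are the columns of $A$, and
$\nm{u\cdot A}$ is written $\|Au\|_1$.

\section{Perturbed affine sets}

\subsection{Definition}

\begin{definition}[\cite{GP09}]
A \emph{perturbed affine set} is a tuple of forms $X=C^X+P^X$. Its
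\emph{central part} $C^X$ collects the constants and the terms in the $\eps_i$,
and its \emph{perturbation} $P^X$ collects the terms in the $\eta_j$. We write
$X\le Y$ when
\begin{equation}\label{def}
\nm{u\cdot(C^X-C^Y)}+\nm{u\cdot P^X}\le\nm{u\cdot P^Y}
\quad\text{for all }u\in\R^p,
\end{equation}
and $X\sim Y$ when $X\le Y$ and $Y\le X$.
\end{definition}

Sets that are compared are written over the same symbols, with zero
coefficients where needed. Fixing the central symbols at $e\in[-1,1]^n$ gives
the \emph{fibre}
\[
\gamma_e(X)=\{X(e,h)\mid h\in[-1,1]^m\}=C^X(e)+\gamma(P^X).
\]
The union of the fibres is $\gamma(X)$.

\subsection{Ordered structure}
\label{ordered}

\begin{lemma}\label{order}
The following are equivalent:
\begin{enumerate}
\item[(i)] $X\le Y$;
\item[(ii)] $\nm{u\cdot(X-C^Y)}\le\nm{u\cdot P^Y}$ for all $u\in\R^p$;
\item[(iii)] $\gamma_e(X)\subseteq\gamma_e(Y)$ for all $e\in[-1,1]^n$.
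\end{enumerate}
\end{lemma}

\begin{proof}
The two summands of $X-C^Y=(C^X-C^Y)+P^X$ occupy disjoint sets of coefficients.
So the left side of (ii) equals the left side of (\ref{def}). By (\ref{max})
and (\ref{sep}), condition (ii) says that $X(e,h)-C^Y(e)\in\gamma(P^Y)$ for
every valuation $(e,h)$, which is (iii).\qed
\end{proof}

\subsection{Transfer functions and their correctness}
\label{transfer}

\subsubsection{Affine assignments}
An affine map $L:\R^p\to\R^q$ is interpreted by applying it to the tuple of
forms: $\sem L X=L(X)$. This includes the assignments $x_{p+1}:=x_i+x_j$ and
$x_{p+1}:=\lambda x_i$ of \cite{GP09}, as well as the removal and renumbering
of variables. The interval assignment $x_{p+1}:=[a,b]$ appends to $X$ the form
$\frac{a+b}2+\frac{|a-b|}2\eps_{n+1}$.

\begin{lemma}\label{affine}
These operations are increasing. They are also exact: the concretisation of the
result is $L(\gamma(X))$, respectively $\gamma(X)\times[a,b]$.
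\end{lemma}

\begin{proof}
The fibres of the result are $L(\gamma_e(X))$, respectively
$\gamma_e(X)\times\{\frac{a+b}2+\frac{|a-b|}2e_{n+1}\}$. They grow with
$\gamma_e(X)$, so Lemma~\ref{order}(iii) gives monotonicity. Their union is the
stated set.\qed
\end{proof}

\subsubsection{Polynomial assignments}
It remains to interpret the product of two variables.

\begin{definition}[{\cite[Definition 7]{GP09}}]\label{product}
Let the forms $x,y$ have central parts $a,b$ and perturbations of norms
$\alpha,\beta$. Put
\begin{align*}
x\times y={}&a_0b_0+\sum_{l=1}^n(a_0b_l+a_lb_0)\,\eps_l
 +\Big(\sum_{1\le k,l\le n}|a_kb_l|\Big)\eps_{n+1}\\
&+\big(\nm a\beta+\alpha\nm b+\alpha\beta\big)\,\eta_{m+1}.
\end{align*}
The assignment $x_{p+1}:=x_ix_j$, where $i=j$ is allowed, appends
$X_i\times X_j$ to $X$.
\end{definition}

The coefficient of $\eta_{m+1}$ is written here in the closed form given at the
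end of the proof of Lemma 8 in \cite{GP09}.

Let $x\otimes y$ be the table of all products $x_ky_l$, for
$0\le k,l\le n+m$. We give tables the entrywise $\ell_1$ norm, so that
$\nm{x\otimes y}=\nm x\,\nm y$. Definition~\ref{product} says that
$x\times y=\Phi(x\otimes y)$, where
\begin{align*}
\Phi(M)={}&M_{00}+\sum_{l=1}^n(M_{0l}+M_{l0})\,\eps_l\\
&+\Big(\sum_{1\le k,l\le n}|M_{kl}|\Big)\eps_{n+1}
 +\Big(\sum_{\max(k,l)>n}|M_{kl}|\Big)\eta_{m+1}.
\end{align*}
Each entry of $M$ occurs exactly once in this formula, with or without an
absolute value. Changing one entry by $\delta$ therefore moves $\Phi(M)$ by at
most $|\delta|$, and so
\begin{equation}\label{lip}
\nm{\Phi(M)-\Phi(N)}\le\nm{M-N}.
\end{equation}

\begin{lemma}\label{mult}
The operation $X\mapsto(X,X_i\times X_j)$ is increasing. The concretisation of
its result contains $(v,v_iv_j)$ for every $v\in\gamma(X)$.
\end{lemma}

\begin{proof}
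Let $X\le Y$. Let $Y_i,Y_j$ have central parts $a,b$ and perturbations of norms
$\alpha,\beta$, and put $\rho=\nm a\beta+\alpha\nm b+\alpha\beta$. By
definition, $Y_i\times Y_j$ has central part $a\times b$ and perturbation
$\rho\,\eta_{m+1}$.

Lemma~\ref{order}(ii), applied to coordinate vectors, gives $X_i=a+f$ and
$X_j=b+g$ with $\nm f\le\alpha$ and $\nm g\le\beta$. By (\ref{lip}),
\[
\nm{X_i\times X_j-a\times b}\le\nm{a\otimes g+f\otimes b+f\otimes g}\le\rho .
\]
Hence, for all $(u,t)\in\R^p\times\R$,
\[
\nm{u\cdot(X-C^Y)+t\,(X_i\times X_j-a\times b)}\le\nm{u\cdot P^Y}+|t|\rho .
\]
Since $\eta_{m+1}$ is fresh, the right side is
$\nm{u\cdot P^Y+t\rho\,\eta_{m+1}}$. This is condition (ii) for the two
results.

Now let $v=X(s)$ and $M=X_i\otimes X_j$, and put $s_0=1$, so that
$v_iv_j=\sum_{k,l}M_{kl}s_ks_l$. The first line of $\Phi(M)$, evaluated at $s$,
reproduces the corresponding terms of this sum. The remaining terms fall into
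two groups, whose sums are bounded in absolute value by the coefficients of
$\eps_{n+1}$ and $\eta_{m+1}$ respectively. Some values in $[-1,1]$ of these
two fresh symbols thus give $\Phi(M)$ the value $v_iv_j$.\qed
\end{proof}

\begin{example}
Take $X=2\eps_1$ and $Y=\eps_1+\eta_1$. Then $X$ is at distance $1$ from the
central part $\eps_1$ of $Y$, so $X\le Y$. The squares are $4\eps_2$ and
$\eps_2+3\eta_2$. The distance has become $3$, which is exactly $\rho$.
\end{example}

\subsubsection{Correctness}
Let $w$ be a finite sequence of affine maps, interval assignments and products.
Write $\sem w$ for the composite of their transfer functions, and $w(S)$ for
the set of states that $w$ can produce, in real arithmetic, from a set $S$ of
states.

\begin{theorem}[Goubault and Putot]\label{main}
\begin{enumerate}
\item The relation $\le$ is a preorder. We have $X\sim Y$ if and only if
$C^X=C^Y$ and $\gamma(P^X)=\gamma(P^Y)$.
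\item If $X\le Y$, then $\gamma(X)\subseteq\gamma(Y)$ and
$\gamma(P^X)\subseteq\gamma(P^Y)$.
\item For every such $w$, we have $w(\gamma(X))\subseteq\gamma(\sem wX)$, with
equality if $w$ contains no product.
\item For every such $w$, if $X\le Y$, then $\sem wX\le\sem wY$ and
$\gamma(\sem wX)\subseteq\gamma(\sem wY)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{order}, the relation $\le$ is inclusion of all fibres. So it is a
preorder, it implies $\gamma(X)\subseteq\gamma(Y)$, and $\sim$ is equality of
all fibres. A fibre determines its centre of symmetry $C^X(e)$, and then
$\gamma(P^X)$, which gives the description of $\sim$. If $X\le Y$, then
$\nm{u\cdot P^X}\le\nm{u\cdot P^Y}$ for all $u$ by (\ref{def}), so
$\gamma(P^X)\subseteq\gamma(P^Y)$ by (\ref{sep}). Parts 3 and 4 follow from
Lemmas~\ref{affine} and~\ref{mult} by induction on the length of $w$, using
part 2 for the last inclusion.\qed
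\end{proof}

\begin{remark}
By convexity, the condition $X(e,h)-C^Y(e)\in\gamma(P^Y)$ need only be checked
at the vertices of the cube of valuations. Thus $2^{n+m}$ linear feasibility
problems, each with $m$ bounded unknowns and $p$ equations, decide whether
$X\le Y$. This recovers Lemma 6 of \cite{GP09}.
\end{remark}

\subsection{The join operators}
\label{join}

There are two upper bound constructions in \cite{GP09}, given in its Lemmas 9
and 10. For the first we include the original argument, which is already short.

\begin{lemma}
Every upper bound $Z$ of $X$ and $Y$ satisfies, for all $u$,
\begin{equation}\label{lower}
2\nm{u\cdot P^Z}\ge\nm{u\cdot(C^X-C^Y)}+\nm{u\cdot P^X}+\nm{u\cdot P^Y}.
\end{equation}
Suppose that $\gamma(P^X)=\gamma(P^Y)$. Obtain $D$ from $\frac12(C^X-C^Y)$ by
replacing $1,\eps_1,\dots,\eps_n$ with $n+1$ fresh perturbation symbols. Then
$Z=\frac12(C^X+C^Y)+D+P^X$ attains equality in (\ref{lower}) and is a minimal
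upper bound, up to $\sim$.
\end{lemma}

\begin{proof}
For (\ref{lower}), add the inequalities (\ref{def}) for $X\le Z$ and $Y\le Z$
and use the triangle inequality. When $\gamma(P^X)=\gamma(P^Y)$, we have
$\nm{u\cdot P^X}=\nm{u\cdot P^Y}$, and the proposed $Z$ makes all three
inequalities equalities. Any upper bound $T$ then has
$\nm{u\cdot P^T}\ge\nm{u\cdot P^Z}$. If also $T\le Z$, then (\ref{def}) forces
equality of these norms and $C^T=C^Z$, so $T\sim Z$.\qed
\end{proof}

The second construction works on each coordinate. Let $G_k$ be the form without
constant term whose coefficient on each symbol is the number of least absolute
value between the corresponding coefficients of $X_k$ and $Y_k$. Let $I_k$ be
the interval hull of $\gamma(X_k)\cup\gamma(Y_k)$, with midpoint $\midp I_k$
and radius $\rad I_k$. Then $Z=X\nabla Y$ is defined by
\[
Z_k=G_k+\midp I_k+(\rad I_k-\nm{G_k})\,\eta_{m+k},\qquad k=1,\dots,p.
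\]
The proof in \cite{GP09} imports an inequality from \cite{GP08}. With fibres it
is not needed.

\begin{lemma}
$Z=X\nabla Y$ is an upper bound of $X$ and $Y$, and $\gamma(Z_k)=I_k$ for
all $k$.
\end{lemma}

\begin{proof}
Each coefficient of $G_k$ lies between $0$ and that of $X_k$, so
$\gamma(X_k)=\gamma(G_k)+\gamma(X_k-G_k)$. The same holds for $Y_k$. Hence
$I_k=\gamma(G_k)+J_k$, where $J_k$ is the interval hull of
$\gamma(X_k-G_k)\cup\gamma(Y_k-G_k)$. It follows that
$Z_k=G_k+\midp J_k+(\rad J_k)\,\eta_{m+k}$ and $\gamma(Z_k)=I_k$. For any
valuation $s$ we have $X_k(s)-G_k(s)\in J_k$, so the fresh symbols can be
chosen, independently for each $k$, to give $Z$ the value $X(s)$. Thus $X\le Z$
by Lemma~\ref{order}(iii), and likewise $Y\le Z$.\qed
\end{proof}

\subsection{Kleene-like iteration}
\label{kleene}

Lemma 11 of \cite{GP09} obtains a minimal upper bound as a limit of coefficient
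matrices. One must pass to a subsequence, as the equivalent sets
$(-1)^r\eta_1$ show. The resulting bound is in fact least.

\begin{lemma}
Fix $n,m,p$, and let $S$ be a nonempty countable directed family of perturbed
affine sets that is bounded above. Then $S$ has a least upper bound, which is
the coefficientwise limit of an increasing cofinal sequence in $S$.
\end{lemma}

\begin{proof}
Choose an increasing cofinal sequence. Its coefficients are bounded, by
Lemma~\ref{order}(ii) applied to an upper bound and to coordinate vectors. Pass
to a convergent subsequence. Since (\ref{def}) is preserved by limits, the
limit lies above every member of $S$ and below every upper bound of $S$.\qed
\end{proof}

Now let $F$ be increasing. Starting from the entry value $X^1$ of a loop, take
for $X^{r+1}$ an upper bound of $X^r$ and $F(X^r)$. Lemma 12 of \cite{GP09}
asserts that, for strict and continuous $F$, the test
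$\gamma(X^{r+1})\subseteq\gamma(X^r)$ ensures $F(X^{r+1})\le X^{r+1}$. This
implication is false.

\begin{example}
Take $F(X)=\frac23X$, extended by $F(\bot)=\bot$ and $F(\top)=\top$, and
$X^1=\eps_1$. Then $X^2=X^1\nabla F(X^1)=\frac23\eps_1+\frac13\eta_1$. Both
iterates have concretisation $[-1,1]$, so the test succeeds. But at $\eps_1=1$
the fibre of $X^2$ is $[\frac13,1]$, while that of $F(X^2)$ is
$[\frac29,\frac23]$. Hence $F(X^2)\not\le X^2$. The range $[-1,1]$ is a correct
invariant, but the input/output relation is not: on input $1$, the loop reaches
$\frac8{27}<\frac13$.
\end{example}

The remedy is to test the two parts of the iterates separately.

\begin{lemma}
If $X^{r+1}\sim X^r$, then $F(X^{r+1})\le X^{r+1}$. The relation $\sim$ can be
tested with $O(p(n+m)^2)$ exact arithmetic operations and comparisons.
\end{lemma}

\begin{proof}
We have $F(X^{r+1})\le F(X^r)\le X^{r+1}$. By Theorem~\ref{main}, testing
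$\sim$ means comparing two central parts and two zonotopes $\gamma(P)$. By
(\ref{max}) and (\ref{sep}), the latter amounts to comparing the functions
$u\mapsto\nm{u\cdot P}=\sum_j|u\cdot g_j|$, where $g_j\in\R^p$ is the
coefficient of $\eta_j$ in $P$.

Delete the zero vectors $g_j$, change signs so that each first nonzero
coordinate is positive, and add up parallel vectors. This does not alter the
function. For nonzero and pairwise nonparallel vectors $g$, the functions
$|u\cdot g|$ are linearly independent: at a generic point of $g^\perp$, only
$|u\cdot g|$ fails to be differentiable. So the two zonotopes are equal exactly
when the two reduced lists agree up to order. Reducing and comparing the lists
takes $O(pm^2)$ operations.\qed
\end{proof}

\section{Conclusion and future work}

Correctness of the transfer functions rests on two observations: the order
bounds the distance from $X$ to the central part of $Y$, and the linearisation
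$\Phi$ does not increase distances. We have treated the product of
\cite{GP09}, with noise symbols ranging over a cube. A natural question is how
much of the argument carries over to the constrained affine sets of
\cite{GGP10}, where the point of linearisation depends on the constraints.

\end{document}
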